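# CERTIFIABLY ROBUST INTERPRETATION AT NOISY INPUTS: SQUARE ROOT IN THE GAP, LOGARITHMIC IN THE CONTRAST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rényi-Robust-Smooth averages rank-rescaled interpretations of noisy copies of an image. Worst-case top-$k$ certificates computed from the averaged map shrink in proportion to its contrast $c$. This paper shows that the same algorithm is much more robust when the image has a Gaussian component, which may be sensor noise or a published random offset. The score that a white-box attack removes from the top-$k$ set is then, in expectation, quadratic in the attack size. For every noise family used by the algorithm, the certified attack size grows like the square root of the score gap. For Gaussian noise, the dependence on contrast improves from $c$ to $1/\sqrt{\ln(1/c)}$. For even shape $b$ it improves to $(\ln(1/c))^{-(1-1/b)}$, and for Laplacian noise to $\sqrt c$. All three rates are optimal against $\ell_2$ attacks.

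## FIELD OF THE RESULT

This paper concerns interpretation maps of neural networks, and in particular the attack size up to which the top-$k$ pixels of a smoothed map can be certified.

## BACKGROUND OF THE RESULT

An interpretation map ranks the pixels of an image by their importance to a prediction. A small perturbation can reorder that ranking without changing the prediction. See Ghorbani et al., "Interpretation of Neural Networks Is Fragile," AAAI (2019).

Rényi-Robust-Smooth is a defense due to Liu et al., "Certifiably Robust Interpretation," U.S. Patent 11,687,777 (2023); see also arXiv:2107.01561 (hereinafter "Liu"). Theorems 1–3 of Liu convert the spread of the smoothed scores around rank $k$ into a certified attack size. Neyman–Pearson certificates for related smoothed outputs appear in Levine et al., "Certifiably Robust Interpretation in Deep Learning," arXiv:1905.12105; Jia et al., "MultiGuard," arXiv:2210.01111; and Anani et al., "Pixel-level Certified Explanations via Randomized Smoothing," arXiv:2506.15499.

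These certificates read only the averaged scores, and are meant to hold for every interpreter at every image. Example 1 below shows that any certificate of this kind vanishes linearly with the contrast of the map, however tight its analysis.

Two other approaches are known. One measures derivatives of a smoothed classifier at each input, and helps when they turn out to be small. See Mohapatra et al., "Higher-Order Certification for Randomized Smoothing," NeurIPS (2020), and Levine et al., "Tight Second-Order Certificates for Randomized Smoothing" (2020). The other changes the output, by enlarging the top-$k$ set (Liang et al., arXiv:2506.02257) or by sampling it (Naor et al., arXiv:2511.13573).

A guarantee that keeps the exact top-$k$ set, measures no derivatives and passes the linear limit would therefore be useful.

## SUMMARY OF THE RESULT

Theorem 4 gives such a guarantee for Liu's algorithm, with any base interpreter and any scoring vector. Suppose the algorithm uses Gaussian noise of level $\sigma$, and the image contains Gaussian noise of level $s\le\sigma$. Let $\Gamma$ be the cumulative score gap around rank $k$. With failure probability $\gamma$, a prescribed $\ell_2$ attack size is certified whenever it is below a constant times

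$$\max\left\{\sqrt{\gamma s\sigma\Gamma},\ \ s\sqrt{\frac{\gamma\,(\Gamma/c)}{\ln(e/c)}}\right\}.$$

The ratio $\Gamma/c$ is unchanged when the map is scaled, so the amplitude of the map enters the second expression only through a logarithm.

The probability is over the Gaussian component of the image, and the attacker may know that component. Example 1 shows that some failure probability is unavoidable. Valid worst-case certificates can be used alongside the new one. The gain is for small gaps or low contrast, and the constants are not optimized.

The input model is that of Spielman and Teng, "Smoothed Analysis of Algorithms," J. ACM (2004). The proof uses rotation invariance of a Gaussian pair, as Kane does for polynomial threshold functions (Computational Complexity, 2011). It also uses a Gaussian-perturbed maximum, as in Berthet et al., "Learning with Differentiable Perturbed Optimizers," NeurIPS (2020), and classical interpolation between Sobolev norms. The main new step is Theorem 2.

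## BRIEF DESCRIPTION OF THE TABLES

Table 1 lists the certified attack sizes for the three noise families of Liu.

Table 2 compares worst-case certificates, the new certificate and a successful attack on one family of interpreters.

## DETAILED DESCRIPTION

### The method and the input model

Let $g:\mathbb R^n\to\mathbb R^n$ be a Borel base interpreter for a fixed label. Let $v_1\ge\dots\ge v_n$ be a non-constant scoring vector. The *vote* $f(z)$ gives score $v_j$ to the pixel ranked $j$-th in $g(z)$. Ties are always broken by index. Shifting $v$ or multiplying it by a positive number changes no top-$k$ set, so assume

$$\textstyle\sum_i v_i=0,\qquad \|v\|=1 .$$

Throughout, $\|\cdot\|$ is the Euclidean norm of all entries of a vector or tensor. Thus $\|f(z)\|=1$.

The noise $\delta$ has independent coordinates with density $p(z)\propto\exp(-|z/\sigma_*|^b)$, where $\sigma_*$ is chosen to give standard deviation $\sigma$. As in Liu, $b$ is $1$ or an even integer. The output of Rényi-Robust-Smooth and its expectation are

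$$\hat m(x)=\frac1T\sum_{t=1}^T f(x+\delta^{(t)}),\qquad m(x)=\mathbb E f(x+\delta).$$

Let $S_k(y)$ be the set of the $k$ largest coordinates of $y$, and let $V_k(y,y')=|S_k(y)\cap S_k(y')|/k$. The map is *$\beta$-top-$k$ robust* at $x$ to $\ell_d$ attacks of size $L$ if $V_k(m(x),m(\tilde x))\ge\beta$ whenever $\|\tilde x-x\|_d\le L$. Such an attack has Euclidean length at most

$$L_2=L\,n^{\max(0,\,1/2-1/d)} .$$

For $d>2$, Liu's Theorem 3 omits this dimension factor. It applies a one-pixel divergence bound to a perturbation spread over all pixels, although the divergences add. The factor is known to be necessary for smoothed classifiers (Yang et al., "Randomized Smoothing of All Shapes and Sizes," ICML 2020). Example 2 shows that it is necessary here too.

The clean input is

$$X=X_0+sZ,\qquad Z\sim N(0,I_n),\qquad 0<s\le\sigma,$$

where $X_0$ is arbitrary and independent of $Z$. The interpreter and its label may depend on $X_0$, but not on $Z$. This covers two situations:

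* **Sensor noise.** The image already contains $sZ$, and the algorithm is run unchanged.
* **Public offset.** The image $X_0$ is any fixed image. The defender draws $Z$ once, publishes it, and adds $sZ$ to every input.

### Contrast, gap and regret

A *contrast bound* is a number $c\in(0,1]$ with $\mathbb E\|m(X)\|^2\le c^2$. The value $c=1$ is always valid. The left side is the expected inner product of two independent votes at the same $X$, so it can be estimated by sampling.

For $\beta\in(0,1]$, put $k_0=\lfloor(1-\beta)k\rfloor+1$. Assume $k+k_0\le n$, since otherwise the overlap cannot fall below $\beta$. Write $m_{(j)}$ for the $j$-th largest entry of a vector $m$. The *gap* is

$$\Gamma_\beta(m)=\frac1{\sqrt k}\sum_{j=1}^{k_0}\big(m_{(k+1-j)}-m_{(k+j)}\big).$$

The *regret* is the clean score lost by using the top-$k$ set of another vector $y$:

$$\operatorname{Reg}(m,y)=\frac1{\sqrt k}\Big(\sum_{i\in S_k(m)}m_i-\sum_{i\in S_k(y)}m_i\Big).$$

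### Robustness of the expected output

The argument has three links. The noise controls the derivatives of $m$, the derivatives control the regret, and the regret controls the overlap.

**Theorem 1 (regret → top-$k$ robustness).** *If $\operatorname{Reg}(m,y)<\Gamma_\beta(m)$, then $V_k(m,y)\ge\beta$.*

Define

$$W=\sup_{\|u\|\le L_2}\operatorname{Reg}\big(m(X),m(X+u)\big),\qquad a_j=s^j\big(\mathbb E\|\nabla^jm(X)\|^2\big)^{1/2},$$

$$R=\mathbb E\sup_{\|u\|\le L_2}\|m(X+u)-m(X)-\nabla m(X)u\|.$$

The supremum in $W$ is taken after $X$ is drawn, so the attacker knows everything.

**Theorem 2 (derivatives → regret).** *Suppose $m$ is continuous and bounded, with bounded weak derivatives of orders one and two. If $L_2\le s/2$, then*

$$\mathbb EW\le17\,(L_2/s)^2\sqrt{a_1^2+a_2^2}+6R .$$

**Theorem 3 (noise → derivatives).** *For every $g$, the map $m$ has the regularity required in Theorem 2. Moreover:*

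*1° If $b$ is even, then $m$ extends to an entire function, and for all real $x$ and all $j\ge1$,*

$$\|\nabla^jm(x)\|\le(40b/\sigma)^j(j!)^{1-1/b}.$$

*2° If $b=1$, then $\|\nabla m\|\le\sqrt2/\sigma$, $\ \sqrt{a_1^2+a_2^2}\le23s/\sigma$ and $R\le4L_2^2/\sigma^2$.*

**Theorem 4 (main result).** *There is an absolute constant $C$ with the following property. Fix $k$, $d\in[1,\infty]$, $L>0$ and $\gamma\in(0,1)$, and put*

$$\epsilon=Cb^2\Big(\frac{L_2}{s}\Big)^2\cdot\begin{cases}s/\sigma,&b=1,\\ \min\big\{s/\sigma,\ c\,(\ln(e/c))^{2-2/b}\big\},&b\text{ even}.\end{cases}$$

*Then $\mathbb EW\le\epsilon$. With probability at least $1-\gamma$, the map is $\beta$-top-$k$ robust at $X$ to $\ell_d$ attacks of size $L$ for every $\beta$ such that*

$$\Gamma_\beta(m(X))>\epsilon/\gamma .$$

*For $b=2$, the same conclusions also hold with $\epsilon=29L_2^2/(s\sigma)$.*

**Table 1.** A size $L$ is certified when $L_2$ is below an absolute constant times the entry. Here $\Gamma=\Gamma_\beta(m(X))$.

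| Noise | From the gap alone | With a contrast bound |
|---|---|---|
| Laplacian | $\sqrt{\gamma s\sigma\Gamma}$ | same as from the gap alone |
| Gaussian | $\sqrt{\gamma s\sigma\Gamma}$ | $s\sqrt{\gamma\Gamma/c}\;(\ln(e/c))^{-1/2}$ |
| Even shape $b$ | $b^{-1}\sqrt{\gamma s\sigma\Gamma}$ | $b^{-1}s\sqrt{\gamma\Gamma/c}\;(\ln(e/c))^{-(1-1/b)}$ |

The size $L$ is fixed before $X$ is drawn. To test several sizes, divide $\gamma$ among them.

### Finitely many samples

The guarantee extends to the computed map, with a sampling term that does not depend on $n$.

**Theorem 5.** *Let $\tilde x$ satisfy $\|\tilde x-X\|_d\le L$. It may depend measurably on $X_0$, $Z$ and the noise used for $\hat m(X)$. Let $\hat m(\tilde x)$ use fresh noise. With probability at least $1-\gamma$, one has $V_k(\hat m(X),\hat m(\tilde x))\ge\beta$ for every $\beta$ such that*

$$\Gamma_\beta(\hat m(X))>\big(\epsilon+8/\sqrt T\big)/\gamma .$$

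### Examples

Let $F$ be the distribution function of one noise coordinate.

**Example 1 (the limit of worst-case certificates).** Suppose $v_i=-v_{n+1-i}$ for all $i$. Let $w$ be any convex combination of permutations of $v$. Fix $x$ and $c\le1/2$, and put $t_0=F^{-1}((1+c)/2)=O(\sigma c)$.

Since $\delta_2$ has no atoms, there is a function $f_0$, with values among the permutations of $v$, such that $\mathbb Ef_0(x_2+\delta_2)=w$. Let $g(z)=f_0(z_2)$ if $z_1\le x_1+t_0$, and $g(z)=-f_0(z_2)$ otherwise. Then $f=g$ and

$$m(x+te_1)=\big(2F(t_0-t)-1\big)w .$$

Hence $m(x)=cw$, while any $t>t_0$ reverses every strict inequality between scores. For instance, the overlap drops to zero if $k\le n/2$ and $w$ has distinct entries.

Whenever this reversal violates $\beta$-top-$k$ robustness, a certificate that reads only $m(x)=cw$ and holds for all $g$ cannot exceed $O(\sigma c)$. For Gaussian noise, the two coordinates can be replaced by any orthonormal pair, so the bound $L_2=O(\sigma c)$ holds for every $d$.

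**Example 2 (optimality of the rates).** Let $n$ be even and tend to infinity. Take $k=n/2$, and let $v$ list the numbers $\sqrt{2/n}\cos(2\pi i/n)$ in decreasing order. Fix $b$, $\beta\in(0,1)$ and $\omega>0$. Let $\theta=e_1$ if $d\le2$, and $\theta=n^{-1/2}(1,\dots,1)$ if $d>2$. In both cases $\|L_2\theta\|_d=L$.

Let $J(z)$ be the integer nearest to $n\omega\langle\theta,z\rangle/(2\pi)$, and define $g_i(z)=\cos(2\pi(i-J(z))/n)$. Then $f=\sqrt{2/n}\,g$, and

$$m_i(x)=\sqrt{2/n}\;|A(x)|\cos\big(2\pi i/n-\arg A(x)\big),$$

$$A(x)=\mathbb Ee^{2\pi\mathrm iJ(x+\delta)/n}=e^{\mathrm i\omega\langle\theta,x\rangle}\,\mathbb Ee^{\mathrm i\omega\langle\theta,\delta\rangle}+O(1/n).$$

Put $c_0=\lim_n|\mathbb Ee^{\mathrm i\omega\langle\theta,\delta\rangle}|$, and suppose $0<c_0\le1/2$. Uniformly in $x$, $\|m(x)\|=c_0+o(1)$, so $c=2c_0$ is a contrast bound. A Riemann sum gives, for large $n$,

$$\Gamma_\beta(m(x))=\frac{4c_0}{\pi}\Big(1-\cos\frac{\pi(1-\beta)}2\Big)+o(1)\ge c_0(1-\beta)^2 .$$

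The top-$k$ set is a half circle centered at $\arg A(x)$. A shift by $t\theta$ with $\omega t\le\pi$ leaves overlap $1-\omega t/\pi+o(1)$. Robustness therefore fails at every input for any fixed

$$L_2>\pi(1-\beta)/\omega .\tag{1}$$

It remains to express $\omega$ through $c_0$.

* For Laplacian noise and $d\le2$, $c_0=(1+\sigma^2\omega^2/2)^{-1}$. Hence $1/\omega\le\sigma\sqrt{c_0}$.
* For Gaussian noise, $c_0=e^{-\sigma^2\omega^2/2}$. Hence $1/\omega=\sigma/\sqrt{2\ln(1/c_0)}$. By the central limit theorem, the same holds for every $b$ when $d>2$.
* For even $b$ and $d\le2$, there is a constant $K_b$ with $c_0\ge\exp(-K_b(\sigma\omega)^{b/(b-1)})$ for arbitrarily large $\omega$. Otherwise, Fourier inversion and Young's inequality would give $\ln|p(\zeta)|\le o(|\zeta|^b)$ for complex $\zeta$, which is false on the ray $\arg\zeta=\pi/b$. Along these frequencies, $1/\omega=O_b\big(\sigma(\ln(1/c_0))^{-(1-1/b)}\big)$.

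For $s=\sigma$ and fixed $\gamma$ and $b$, the attack (1) matches Table 1 in both $c$ and $1-\beta$, in the cases listed in Table 2. Example 1 also applies to these maps when $c$ is small. Indeed, the regular $n$-gon contains the disc of radius $1/2$, so $m(x)/(2|A(x)|)$ is a convex combination of permutations of $v$.

**Table 2.** Order of $L_2/\sigma$ in Example 2 as $c\to0$, for $s=\sigma$ and fixed $\beta,\gamma,b$. The last row is along the frequencies found above.

| Noise and attack | Any worst-case certificate from $m(x)$ | Theorem 4 | Successful attack |
|---|---|---|---|
| Laplacian, $d\le2$ | $O(c)$ | $\sqrt c$ | $\sqrt c$ |
| Gaussian, every $d$ | $O(c)$ | $(\ln\frac1c)^{-1/2}$ | $(\ln\frac1c)^{-1/2}$ |
| Even $b$, $d\le2$ | $O(c)$ | $(\ln\frac1c)^{-(1-1/b)}$ | $(\ln\frac1c)^{-(1-1/b)}$ |

For $b\ge4$ and $d>2$, the certificate and the attack differ by a factor $(\ln(1/c))^{1/2-1/b}$. That factor is left open.

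**Example 3 (the quadratic order).** Let $d\le2$, $n=2k$ and $X_0=0$. Let $v$ have $k$ entries $n^{-1/2}$ and $k$ entries $-n^{-1/2}$, and take $g(z)=\operatorname{sgn}(z_1)v$. Then $m(x)=(2F(x_1)-1)v$. When $|X_1|<L$, the attacker can reverse the map, so $W=\sqrt2\,|2F(X_1)-1|$. For fixed $b$ and $L\le s\le\sigma$, integration gives $\mathbb EW=\Omega(L^2/(s\sigma))$, matching Theorem 4.

### Proof of Theorem 1

If $V_k(m,y)<\beta$, then some number $q\ge k_0$ of pixels leave $S_k(m)$, and $q$ others enter. The $m$-scores of those leaving sum to at least $\sum_{j\le q}m_{(k+1-j)}$. The $m$-scores of those entering sum to at most $\sum_{j\le q}m_{(k+j)}$. Every difference $m_{(k+1-j)}-m_{(k+j)}$ is nonnegative, so $\operatorname{Reg}(m,y)\ge\Gamma_\beta(m)$. ∎

### Proof of Theorem 2

The function $H(y)=k^{-1/2}\max_{|S|=k}\sum_{i\in S}y_i$ is $1$-Lipschitz. For an independent $Y\sim N(0,I_n)$, define

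$$\Psi(x)=\mathbb E_YH\big(m(x)+2L_2\nabla m(x)Y\big)-H(m(x)).$$

**1° A random direction detects every attack.** The claim is that for all $x$, all $\|u\|\le L_2$ and all $y\in\mathbb R^n$,

$$\operatorname{Reg}(m(x),y)\le3\Psi(x)+6\,\|y-m(x)-\nabla m(x)u\|.\tag{2}$$

Suppress $x$, and put $\eta=y-m-\nabla m\,u$. Match $S_k(m)\setminus S_k(y)$ with $S_k(y)\setminus S_k(m)$ in any way. For a matched pair $(i,j)$, with $i\in S_k(m)$, put

$$\Delta=m_i-m_j,\qquad B=L_2\|\nabla m_j-\nabla m_i\|,\qquad\xi=|\eta_i|+|\eta_j| .$$

Since $y_j\ge y_i$, one has $\Delta\le B+\xi$. For a standard normal variable $N$, $\mathbb E(2N-1)_+=0.395\ldots>1/3$. Therefore

$$P_{ij}:=\mathbb E_Y\big(2L_2\langle\nabla m_j-\nabla m_i,Y\rangle-\Delta\big)_+\ge\mathbb E(2BN-B)_+-\xi\ge B/3-\xi .$$

It follows that $\Delta\le3P_{ij}+4\xi$.

To bound $H(m+2L_2\nabla m\,Y)$ from below, start with the set $S_k(m)$ and swap each matched pair whose swap increases the sum. The pairs are disjoint, and $\sum_{i\in S_k(m)}\langle\nabla m_i,Y\rangle$ has mean zero. Hence $\sqrt k\,\Psi\ge\sum P_{ij}$.

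Finally, $\sum\Delta=\sqrt k\operatorname{Reg}(m,y)$ and $\sum\xi\le\sqrt{2k}\,\|\eta\|$. Since $4\sqrt2<6$, this proves (2).

**2° The mean of $\Psi$ is of second order.** Condition on $X_0$ and let $M(z)=m(X_0+sz)$. Put

$$t=2L_2/s\le1,\qquad\tau=\sqrt{1-t^2},\qquad Z'=\tau Z+tY .$$

The vector $Z'$ has the law of $Z$, so $\mathbb EH(M(Z'))=\mathbb EH(M(Z))$. As $H$ is $1$-Lipschitz,

$$\mathbb E\Psi(X)\le\mathbb E\|M(Z')-M(Z)-t\nabla M(Z)Y\| .\tag{3}$$

Expand $M=\sum_{r\ge0}M_r$ by Hermite degree, and put $w_r=\mathbb E\|M_r(Z)\|^2$. Two standard identities are used (Nualart, *The Malliavin Calculus and Related Topics*, Chapter 1). First, a function $Q$ of pure Hermite degree $r$ satisfies $\mathbb E\langle Q(Z),Q(Z')\rangle=\tau^r\,\mathbb E\|Q(Z)\|^2$. Second, when the weak derivatives up to order $j$ are square integrable,

$$a_j^2=\sum_r r(r-1)\cdots(r-j+1)\,w_r .\tag{4}$$

The terms $D_r=M_r(Z')-M_r(Z)-t\nabla M_r(Z)Y$ have pure Hermite degree $r$ in $(Z,Y)$. They are therefore orthogonal, and $D_0=0$. For $r\ge1$, Gaussian integration by parts in $Y$ gives

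$$\mathbb E\langle M_r(Z'),\nabla M_r(Z)Y\rangle=t\,\mathbb E\langle\nabla M_r(Z'),\nabla M_r(Z)\rangle=t\tau^{r-1}rw_r .$$

Using $1-\tau^r\le r(1-\tau)$ and $1-\tau\le t^2$,

$$\begin{aligned}\mathbb E\|D_r\|^2&=w_r\big[2(1-\tau^r)+rt^2-2rt^2\tau^{r-1}\big]\\&\le w_r\big[r(1-\tau)^2+2rt^2(1-\tau^{r-1})\big]\le2r^2t^4w_r .\end{aligned}$$

These relations and (4) are linear in $w_r$, so they survive averaging over $X_0$. From here on, $w_r$ denotes the averaged value. By (4), $\sum r^2w_r=a_1^2+a_2^2$. Thus (3) and the Cauchy–Schwarz inequality give

$$\mathbb E\Psi(X)\le4\sqrt2\,(L_2/s)^2\sqrt{a_1^2+a_2^2}.$$

Apply (2) with $y=m(X+u)$, take the supremum over $u$, and take expectations. Since $12\sqrt2<17$, the theorem follows. ∎

### Proof of Theorem 3

**1° Even shape.** Since $\mathbb E(\delta_1/\sigma_*)^b=1/b\le1$, one has $\sigma\le\sigma_*$. By scaling, it suffices to prove $\|\nabla^jm\|\le(40b)^j(j!)^{1-1/b}$ when $\sigma_*=1$.

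Convexity gives $(|z|+\rho)^b\le(1+q)^{b-1}|z|^b+(1+1/q)^{b-1}\rho^b$ for $q>0$. Take $q=1/(5b)$. For real $z$ and complex $\zeta$ with $|\zeta|\le\rho$, it follows that

$$|p(z+\zeta)|\le p(z)\exp\big(z^b/4+(6b\rho)^b\big).$$

Hence $m(x)=\int f(z)\prod_lp(z_l-x_l)\,dz$ is entire and can be differentiated under the integral.

Put $h_a=p^{(a)}/p$. For $a\ge1$, one has $\mathbb Eh_a(\delta_1)=0$. Cauchy's estimate with $\rho=a^{1/b}/(6b)$, together with $\mathbb Ee^{\delta_1^b/2}=2^{1/b}$, gives

$$\|h_a\|_{L^2(p)}\le2^{1/(2b)}(6eb)^a\,a!\,a^{-a/b}\le(20b)^a(a!)^{1-1/b}.$$

Let $\kappa_a=(40b)^a(a!)^{1-1/b}$. For every $\phi\in L^2(p)$,

$$\sum_{a\ge0}\frac{(\mathbb E\,\phi h_a)^2}{\kappa_a^2}\le(\mathbb E\phi)^2+\operatorname{Var}(\phi)\sum_{a\ge1}4^{-a}\le\mathbb E\phi^2 .$$

So $\phi\mapsto(\mathbb E\,\phi h_a/\kappa_a)_a$ is a contraction between Hilbert spaces, and its $n$-th tensor power is also a contraction.

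For a multi-index $\alpha$, $\partial^\alpha m(x)=\pm\mathbb E[f(x+\delta)\prod_lh_{\alpha_l}(\delta_l)]$. Apply the tensor power to each coordinate of $f(x+\cdot)$ and sum:

$$\sum_\alpha\frac{\|\partial^\alpha m(x)\|^2}{(40b)^{2|\alpha|}(\alpha!)^{2-2/b}}\le\mathbb E\|f(x+\delta)\|^2=1 .$$

Now $\|\nabla^jm\|^2=\sum_{|\alpha|=j}(j!/\alpha!)\|\partial^\alpha m\|^2$. For $|\alpha|=j$, one has $j!\,(\alpha!)^{1-2/b}\le(j!)^{2-2/b}$. This proves 1°.

**2° Laplacian noise.** Put $\lambda=\sqrt2/\sigma$. As distributions, $p'=-\lambda\operatorname{sgn}(\cdot)\,p$, and $p''$ is $\lambda^2$ times the difference between $p$ and the unit mass at zero. The weak derivatives of $m$ are therefore

$$\partial_lm=\lambda\,\mathbb E[f(x+\delta)\operatorname{sgn}\delta_l],\qquad\partial_l^2m=\lambda^2(m-m^{(l)}),$$

$$\partial_l\partial_{l'}m=\lambda^2\,\mathbb E[f(x+\delta)\operatorname{sgn}\delta_l\operatorname{sgn}\delta_{l'}]\qquad(l\ne l').$$

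Here $m^{(l)}$ is the average of the votes with $\delta_l$ set to zero. All these derivatives are bounded.

Bessel's inequality gives $\|\nabla m\|\le\lambda$, and bounds the norm of the off-diagonal part of $\nabla^2m$ by $\sqrt2\lambda^2$. Each diagonal entry has norm at most $2\lambda^2$. Thus $\|\nabla^2m[u,u]\|\le4\lambda^2\|u\|^2$ almost everywhere, and $R\le2\lambda^2L_2^2=4L_2^2/\sigma^2$.

It remains to sum the diagonal entries in mean square. Fix $l$, and condition on $X_0$ and on all coordinates of $X$ except $X_l$. Write $m^{(l)}(X)=\phi(X_l)$, so that $m(X)=\mathbb E[\phi(X_l+\delta_l)\mid X_l]$. Let $\mu$ be the law of $(X_0)_l+\delta_l$, and put

$$\nu=\min_{w\in\mathbb R^n}\int\|\phi-w\|^2\,d\mu .$$

Recall that $\lambda s\le\sqrt2$. With respect to $\mu$, the law of $X_l$ has density at most $2e/(\lambda s\sqrt{2\pi})$. The law of $X_l+\delta_l$ has density at most $\mathbb Ee^{\lambda s|Z_l|}\le2e$. Both bounds are at most $6\sigma/s$. Comparing $m(X)$ and $m^{(l)}(X)$ with the minimizing $w$ gives

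$$\mathbb E\|m(X)-m^{(l)}(X)\|^2\le24(\sigma/s)\,\nu .$$

Given also $X_l$, the law of $X_l+\delta_l$ has density at least $e^{-\lambda s|Z_l|}$ with respect to $\mu$. So the quantity

$$U_l=\mathbb E\big[\|\phi(X_l+\delta_l)-m(X)\|^2\,\big|\,X_0,X\big]$$

has mean over $X_l$ at least $e^{-\sqrt2}\nu\ge\nu/5$.

For fixed $X_0$ and $X$, the function $\phi(X_l+\delta_l)-m(X)$ is the projection of $f(X+\delta)$ onto the centered functions of $\delta_l$. These subspaces are orthogonal for different $l$, so $\sum_lU_l\le1$. Consequently $\sum_l\mathbb E\|m(X)-m^{(l)}(X)\|^2\le120\sigma/s$, and

$$a_1^2+a_2^2\le(\lambda s)^2+(\lambda s)^4(2+120\sigma/s)\le490(s/\sigma)^2\le(23s/\sigma)^2 .\qquad∎$$

### Proof of Theorem 4

The indicator vectors of two $k$-sets are at distance at most $\sqrt{2k}$, and $S_k(y)$ maximizes the sum of $y$ over $k$-sets. These facts give

$$\operatorname{Reg}(m,y)\le\sqrt2\,\|m\|,\qquad\operatorname{Reg}(m,y)\le\sqrt2\,\|y-m\| .\tag{5}$$

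**1° The bound with $s/\sigma$.** For every allowed $b$, Theorem 3 and $s\le\sigma$ give

$$\sqrt{a_1^2+a_2^2}=O(b^2s/\sigma),\qquad R=O(b^2L_2^2/\sigma^2).$$

If $L_2\le s/2$, Theorem 2 yields $\mathbb EW=O(b^2L_2^2/(s\sigma))$. If $L_2>s/2$, then (5) yields $W\le40\sqrt2\,bL_2/\sigma\le120\,bL_2^2/(s\sigma)$.

For $b=2$, Bessel's inequality for Hermite polynomials gives $\sum_j\sigma^{2j}\|\nabla^jm\|^2/j!\le1$. Hence $\|\nabla m\|\le1/\sigma$, $\ a_1^2+a_2^2\le2(s/\sigma)^2$ and $R\le L_2^2/(\sqrt2\sigma^2)$. The same two cases now give the constant $17\sqrt2+6/\sqrt2<29$.

**2° The bound with $c$.** Let $b$ be even. Put $\ell=\ln(e/c)$ and $\Lambda=155\,b\,\ell^{1-1/b}$. Note that $\sum_rw_r\le c^2$.

Fix $j\ge2$ and put $J=\max(j,\lceil\ell\rceil)$. Then $J\le j\ell$ and $1\le ce^J$. By Theorem 3,

$$a_J\le c\,\big(40e\,bJ^{1-1/b}\big)^J .$$

Every integer $r\ge0$ satisfies $r^J\le(2J)^J+2^Jr(r-1)\cdots(r-J+1)$. So (4) gives

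$$\sum_rr^Jw_r\le(2J)^Jc^2+2^Ja_J^2\le c^2\big(155\,bJ^{1-1/b}\big)^{2J}\le c^2(j\Lambda)^{2J}.$$

By Hölder's inequality,

$$\sum_rr^jw_r\le\Big(\sum_rw_r\Big)^{1-j/J}\Big(\sum_rr^Jw_r\Big)^{j/J}\le c^2(j\Lambda)^{2j}.$$

It follows that $\sqrt{a_1^2+a_2^2}\le4c\Lambda^2$, and that $a_j\le c(j\Lambda)^j$ for all $j\ge2$.

Put $q=e\Lambda L_2/s$, and suppose first that $q\le1/2$. Then $L_2\le s/2$. The Taylor series of $m$ and the inequality $j^j\le e^jj!$ give

$$R\le\sum_{j\ge2}\Big(\frac{L_2}s\Big)^j\frac{a_j}{j!}\le c\sum_{j\ge2}q^j\le2cq^2 .$$

Theorem 2 now yields $\mathbb EW=O(cq^2)$. If instead $q>1/2$, then (5) yields $\mathbb EW\le\sqrt2\,c\le6cq^2$. In both cases,

$$\mathbb EW=O\big(b^2(L_2/s)^2\,c\,\ell^{2-2/b}\big).$$

**3° The certificate.** Steps 1° and 2° show that $\mathbb EW\le\epsilon$ for an absolute constant $C$. By Markov's inequality, $W\le\epsilon/\gamma$ with probability at least $1-\gamma$. On that event, Theorem 1 applies to every attack and to every $\beta$ with $\Gamma_\beta(m(X))>\epsilon/\gamma$. ∎

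### Proof of Theorem 5

Votes have norm one, so a run with fresh noise satisfies $\mathbb E\|\hat m(x)-m(x)\|\le1/\sqrt T$ at every $x$.

In each case, the proof of Theorem 4 bounds the regret through (2) or (5). These inequalities hold for every $y$, and their right sides are $6$-Lipschitz in $y$. Replacing $y=m(\tilde x)$ by $y=\hat m(\tilde x)$ therefore gives

$$\mathbb E\operatorname{Reg}\big(m(X),\hat m(\tilde x)\big)\le\epsilon+6/\sqrt T .$$

Since $S_k(m)$ maximizes the sum of $m$, one also has $\operatorname{Reg}(\hat m,y)\le\operatorname{Reg}(m,y)+\sqrt2\,\|\hat m-m\|$. Hence

$$\mathbb E\operatorname{Reg}\big(\hat m(X),\hat m(\tilde x)\big)\le\epsilon+8/\sqrt T .$$

Markov's inequality and Theorem 1 complete the proof. ∎

## CLAIMS

For inputs with a Gaussian component, and with failure probability $\gamma$, the following have been proved.

1. For every base interpreter, scoring vector and noise family of Liu, Rényi-Robust-Smooth has a $\beta$-top-$k$ certificate proportional to the square root of the score gap.

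2. For even shape $b$, the certificate depends on the amplitude of the map only through the factor $(\ln(e/c))^{-(1-1/b)}$. Worst-case certificates computed from the map lose a factor $c$.

3. For $s=\sigma$ and fixed $\gamma$ and $b$, the dependence on contrast is optimal for every shape when $d\le2$, and for Gaussian noise at every $d$.

4. The certificate extends to the $T$-sample output, with an added term $8/\sqrt T$ that is independent of the number of pixels.
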